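# The Exact Risk of Optimal Semi-Supervised Interpolators under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a linear model can predict when it must fit $n$ noisy labels exactly and has $m$ unlabeled observations from which to learn the covariance of its Gaussian covariates. We construct one interpolator that is nearly optimal for every covariance. Given $k$ extra unlabeled observations, its excess error is within a factor $k/(k-4)$ of the best that can be guaranteed when the spectrum is known. We then compute the limiting optimal price of fitting the noise. When $m\asymp n$, the formula needs no assumption on the spectrum and no upper bound on the dimension. It follows from a Ledoit–Péché theorem that we prove uniformly over all covariance matrices. We also obtain a necessary and sufficient condition for benign overfitting by any algorithm, and the worst-case price. In dimension at least $n+m$, the latter is asymptotically $\sigma^2\theta\tan\theta$, where $\theta\cot\theta=m/(n+m)$.

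**Keywords:** Semi-supervised regression, interpolation, benign overfitting, nonlinear shrinkage.

## 1. Introduction

A linear model with more parameters than observations can fit noisy labels in many ways, and its predictive error depends on which one is chosen. The minimum-norm solution is well understood. It overfits benignly only for special spectra of the covariance $\Sigma$ [3], and its error has been computed precisely [5, 9]. The error stays bounded away from zero under summable polynomial decay of the spectrum, and it diverges under faster decay [14]. A learner who knows $\Sigma$ can do much better. The price of fitting the noise is then of order $\sigma^2n/p$ for every spectrum [2, 15], and the best response-linear interpolator is explicit [16].

Yuval and Rosset [21] proposed unlabeled data as the source of this knowledge. They mixed the minimum-norm interpolator with a minimum-variance interpolator and proved that the mixture improves on both. Their theory of interpolators assumes total information, so $\Sigma$ is treated as known. Their treatment of a finite unlabeled sample concerns $p<n$. In an over-parameterized model, however, $p$ may exceed even the number $m$ of unlabeled observations. Three questions then arise: what is the best interpolator, what is its error, and when does that error vanish?

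In this paper we answer these questions for Gaussian covariates. The best interpolator mixes the sample principal components, giving each its own weight. The weights can be learned from a number of held-out unlabeled observations that depends only on the desired accuracy. The resulting error is given by a scalar equation in the spectrum. The equation shows, for example, a sharp threshold: when $\Sigma$ has $b\asymp n$ strong directions and a long flat tail, benign overfitting becomes possible exactly at $m\sim b$.

Our main tool concerns the ratio between the sample variance and the population variance of a sample principal component. Ledoit and Péché [12] found its average behavior when the dimension is proportional to the sample size and the spectrum lies in a fixed compact subset of $(0,\infty)$. Individual components were treated under further regularity conditions in [7]. Such conditions exclude the polynomial, exponential and strongly spiked spectra that matter most for interpolation. We show that, at the level of empirical distributions, the formula holds without them. A related use of auxiliary samples appears in [8], which gives order-of-magnitude lower bounds for membership inference under an unknown spiked covariance.

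### 1.1 Setup and notations

The training sample is $T=(X,Y,Z)$, with $X\in\mathbb R^{n\times p}$, $Z\in\mathbb R^{m\times p}$ and $p>n$. We write $N=n+m$ and $q=\min(N,p)$, and we let $W\in\mathbb R^{N\times p}$ stack $X$ on top of $Z$. We use the Gaussian version of the random-$\beta$ model of [21, Section 3].

**Assumption 1.** The rows of $W$ are i.i.d. $MN(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The labels are $Y=X\beta+\epsilon$, with $\beta\sim MN(0,\tau^2I_p)$, $\epsilon\sim MN(0,\sigma^2I_n)$, $\tau\ge0$ and $\sigma>0$. The variables $W,\beta,\epsilon$ are independent.

This assumption is in force throughout, and we set $\lambda_i=0$ for $i>p$. The reducible error of an estimator is $r(\beta_T)=\mathbb E\|\beta_T-\beta\|_\Sigma^2$, where $\|\delta\|^2_\Sigma=\delta^\top\Sigma\delta$. We omit the factor $1/2$ used in [21].

The ridge estimator $\hat\beta=\tau^2X^\top(\tau^2XX^\top+\sigma^2I)^{-1}Y$ is the posterior mean of $\beta$. Therefore, with $r_0=r(\hat\beta)$,
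$$r(\beta_T)=r_0+\mathbb E\|\beta_T-\hat\beta\|_\Sigma^2. \tag{1}$$

An *interpolator* is any measurable, possibly randomized, estimator with $X\beta_T=Y$. Our benchmark is
$$r^I_m(\Sigma)=\inf_{\beta_T}\ \sup_{O\text{ orthogonal}}\ r(\beta_T;O\Sigma O^\top),$$
where the infimum is over interpolators and the second argument is the covariance. The competing interpolators thus know $\sigma$, $\tau$ and the spectrum, but not the eigenvectors. The *price of interpolation*, $v_m(\Sigma)$, is the value of $r_m^I(\Sigma)$ at $\tau=0$ and $\sigma=1$.

### 1.2 Outline of the paper

Section 2 identifies the optimal interpolator in finite samples. Section 3 shows how to match it without knowing the spectrum. Section 4 contains the asymptotic results: the uniform Ledoit–Péché theorem, the exact price, its worst case, and the threshold for benign overfitting. Section 5 discusses their scope. All proofs are in Appendix A.

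## 2. Optimal semi-supervised interpolators

Let $\ell_1>\dots>\ell_q$ be the nonzero eigenvalues of $W^\top W/N$. Let $\phi_1,\dots,\phi_q$ be unit eigenvectors, chosen as functions of $W^\top W$. Define
$$c_j=\phi_j^\top\Sigma\phi_j,\qquad \bar c_j=\mathbb E[c_j\mid\ell_1,\dots,\ell_q],\qquad d_j=\ell_j/c_j,$$
and set $\ell_j=d_j=0$ for $q<j\le N$. A direction with large $d_j$ varies much on the sample and little on new data, so it is a cheap place to store noise.

For weights $w\in(0,\infty)^q$ and $e\in\mathbb R^n$, put
$$\Phi_e(w)=\min\Big\{\sum_jw_j(\phi_j^\top\delta)^2:\ \delta\in\mathrm{span}(\phi_1,\dots,\phi_q),\ X\delta=e\Big\}.$$
The minimizer is $A_we$, where $A_w=\Sigma_w^+X^\top(X\Sigma_w^+X^\top)^{-1}$ and $\Sigma_w=\sum_jw_j\phi_j\phi_j^\top$. This is the minimum-variance interpolator of [21] with $\Sigma_w$ in place of $\Sigma$.

**Proposition 2.1.** *Let $e=Y-X\hat\beta$. The infimum defining $r_m^I$ is attained by $\hat\beta+A_{\bar c}\,e$, and*
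$$r_m^I-r_0=\mathbb E\,\Phi_e(\bar c)\ \ge\ \mathbb E\,\Phi_e(c).$$
*Moreover,*
$$\max\{r_0,\ \sigma^2v_m\}\ \le\ r_m^I\ \le\ r_0+\sigma^2v_m. \tag{2}$$

The proof, in Appendix A.1, uses the invariance argument behind Stein's approach to covariance estimation [19]. By (2), whenever consistent prediction is possible at all, meaning $r_0\to0$, the best interpolator has error $\sigma^2v_m+o(1)$.

The next result reduces $v_m$ to one equation. For deterministic $d\in[0,\infty)^N$, let
$$\Psi(d)=\frac1N\,\mathbb E\,\mathrm{tr}\big[(U_n\,\mathrm{diag}(d)\,U_n^\top)^{-1}\big]\in(0,\infty],$$
where $U_n$ consists of the first $n$ rows of a Haar orthogonal $N\times N$ matrix.

**Proposition 2.2.** *Let $d_j^0=1/\mathbb E[1/d_j]$. Then*
$$\mathbb E\,\Psi(d)\le v_m(\Sigma)\le\Psi(d^0). \tag{3}$$
*If a deterministic $d$ has more than $n+2$ positive entries, then $\Psi(d)=\frac{m-1}N\,\omega$, where $\omega$ satisfies*
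$$n-1\ \le\ \sum_{j=1}^N\frac{\omega d_j}{1+\omega d_j}\ \le\ n+2. \tag{4}$$

The proof is in Appendix A.2.

## 3. Methodology for choosing the weights

The weights $\bar c_j$ depend on the unknown spectrum. We estimate them by sample splitting, as is done for covariance estimation in [1, 11]. Fix $5\le k\le m$.

1. Fit a pilot estimator of the form $\beta_P=X^\top\alpha(XX^\top,Y)$. Examples are $\hat\beta$ and cross-validated ridge regression.
2. Set aside $k$ unlabeled observations $z_1,\dots,z_k$, and compute the $\phi_j$ from the other $N-k$ rows of $W$.
3. Put $\hat c_j=k^{-1}\sum_{l\le k}(z_l^\top\phi_j)^2$ and return $\check\beta^I=\beta_P+A_{\hat c}(Y-X\beta_P)$.

**Theorem 3.1.** *Let $\gamma_k=k/(k-4)$. For all $n,m,p$ and every $\Sigma$, the choice $\beta_P=\hat\beta$ gives*
$$r(\check\beta^I)-r_0\ \le\ \gamma_k\,\big(r^I_{m-k}(\Sigma)-r_0\big).$$
*For a general pilot,*
$$\sqrt{r(\check\beta^I)-r_0}\ \le\ \sqrt{\gamma_k\,(r^I_{m-k}(\Sigma)-r_0)}+(1+\sqrt{\gamma_k})\sqrt{r(\beta_P)-r_0}.$$

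The proof is in Appendix A.3. Although up to $N$ weights are estimated, $k=44$ already gives $\gamma_k=1.1$, whatever the dimension and the condition number.

A rotation-equivariant interpolator has the same error at every $O\Sigma O^\top$. Theorem 3.1 therefore compares $\check\beta^I$, at the true $\Sigma$, with every such method that uses $m-k$ unlabeled observations. These include the mixtures of [21], with any fixed mixing ratio and any equivariant estimate of $\Sigma$.

## 4. Asymptotic properties of the optimal interpolator

### 4.1 Sample principal components under arbitrary covariance

For $\zeta$ in the upper half-plane $\mathbb C^+$, let $s(\zeta)$ be the unique solution in $\mathbb C^+$ of the Marchenko–Pastur equation [17],
$$-\frac1{s}=\zeta-\frac1N\sum_{i}\frac{\lambda_i}{1+\lambda_is}. \tag{5}$$
The function $s$ is the Stieltjes transform of a probability measure $\rho$ on $[0,\infty)$. Define
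$$D(\ell)=\lim_{\eta\downarrow0}\,|\ell\,s(\ell+\mathrm i\eta)|^2\quad(\ell>0),\qquad D(0)=0.$$
The limit exists for $\rho$-almost every $\ell$. Let $Q_{N,\Sigma}$ be the law of $D(\ell)$ when $\ell\sim\rho$.

**Theorem 4.1.** *For every continuous $f:[0,\infty]\to\mathbb R$,*
$$\lim_{N\to\infty}\ \sup_{p\ge1}\ \sup_{\Sigma\succ0}\ \mathbb E\,\Big|\frac1N\sum_{j=1}^Nf(d_j)-\int f\,dQ_{N,\Sigma}\Big|=0.$$

The proof is in Appendix A.4. The difficulty is that the spectrum may occupy an unbounded number of scales. We separate the scales that carry a positive fraction of the sample eigenvalues from the rest, in the spirit of concentration-compactness [13]. On each such scale we control the fluctuations of $c_j$ through a trace with two resolvents, a device used for Wigner matrices in [6]. The remaining components behave like a Gram–Schmidt basis.

### 4.2 The exact price of interpolation

Define
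$$\mathcal V(\Sigma)=\frac mN\,\omega,\qquad\text{where }\omega>0\text{ solves}\quad\int\frac{\omega D(\ell)}{1+\omega D(\ell)}\,\rho(d\ell)=\frac nN. \tag{6}$$

**Theorem 4.2.** *Let $n\to\infty$, with $m$, $p$ and $\Sigma$ depending on $n$.*

*(i) If $m\asymp n$ and $\liminf p/n>1$, then $v_m(\Sigma)-\mathcal V(\Sigma)\to0$ for every sequence of covariance matrices.*

*(ii) If $m/n\to\infty$, $\liminf p/m>0$ and $\sum_{i>2N}\lambda_i=O(N\lambda_{2N})$, then*
$$v_m(\Sigma)\sim\mathcal V(\Sigma)\sim\frac{n}{m\int D\,d\rho}.$$

*Both statements remain true with $v_{m-k}$ in place of $v_m$ when $k=o(m)$.*

The proof is in Appendix A.5. Take $k\to\infty$ with $k=o(m)$, and use the ridge pilot. By (2) and Theorem 3.1, the error of $\check\beta^I$ is then asymptotically at most $r_0+\sigma^2\mathcal V$, and no interpolator can guarantee less than $\sigma^2\mathcal V$.

The following cases are computed at the end of Appendix A.5.

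| Spectrum | Limiting price |
|---|---|
| $\lambda_i=i^{-2}$, with $p/N\to\infty$ | $n/(n+m)$ |
| $\lambda_i=\exp(-i^{\vartheta})$ for fixed $\vartheta>0$, with $p\ge N$ | $\theta\tan\theta$, where $\theta\cot\theta=m/N$, $\theta\in(0,\pi/2)$ |
| $b$ eigenvalues equal to $1$, and the rest equal to each other with sum $o(n)$; here $m\asymp n$, $p/n\to\infty$, $\lim b/N\in(0,1)$ | $(b-m)_+/(n+2m-b)$ |

### 4.3 The least favorable covariance

Let
$$\mathcal V^*=\frac mN\,\omega,\qquad\text{where }\omega>0\text{ solves}\quad\int_0^{q/N}\frac{\omega(1-t)^2}{1+\omega(1-t)^2}\,dt=\frac nN.$$

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds whenever $K=\min(n,m,p-n)\ge C$. An interpolator that does not depend on $\Sigma$ satisfies*
$$r(\beta_T)\le r_0+\sigma^2\mathcal V^*(1+C/K)\quad\text{for every }\Sigma.$$
*Conversely, $\sup_\Sigma v_m(\Sigma)\ge\mathcal V^*(1-C/K)$. For $p\ge N$,*
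$$\mathcal V^*=\theta\tan\theta,\qquad\text{where }\ \theta\cot\theta=\frac m{n+m},\quad\theta\in(0,\pi/2).$$

The proof is in Appendix A.6. The upper bound uses triangular equivariance, following James and Stein [10]. When $m\gg n$ we have $\theta\tan\theta\sim3n/m$, while the price under total information is $n/(p-n-1)$ [21]. In the worst case, then, three unlabeled observations are needed for each dimension in which noise can be stored. The table shows that exponential decay already reaches this worst case.

### 4.4 The threshold for benign overfitting

Let $\mathrm{er}_j=\sum_{i>j}\lambda_i/\lambda_{j+1}$ be the effective rank of [3], with $\mathrm{er}_j=0$ for $j\ge p$.

**Theorem 4.4.** *Under the conditions of Theorem 4.2(i), $v_m(\Sigma)\to0$ if and only if*
$$\mathrm{er}_{m+\lceil\varepsilon n\rceil}\,/\,n\to\infty\quad\text{for every }\varepsilon>0.$$
*If instead $n\to\infty$ and $m/n\to\infty$, then $v_m(\Sigma)\to0$ if and only if $p/n\to\infty$.*

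The proof is in Appendix A.7. For fixed $\sigma$, inequality (2) shows that consistent interpolation is possible exactly when this condition holds and $r_0\to0$. The minimum-norm interpolator tolerates only $o(n)$ directions before the flat tail of the spectrum begins [3]. With $m\asymp n$, the best interpolator tolerates $m+o(n)$, and no algorithm tolerates more.

## 5. Discussion

The minimum-variance principle of [21] remains optimal with a finite unlabeled sample, provided that it is applied to the ridge residuals and uses the out-of-sample variances of the sample principal components. It does not require a consistent estimate of $\Sigma$.

The results have three limitations. First, Gaussianity enters through the rotational invariance of the left singular vectors of $W$, so we make no claim about kernel features or trained networks. Second, when $r_0$ does not vanish, Proposition 2.1 and Theorem 3.1 still apply, but formula (6) determines the total error only within the bounds (2). Third, Theorem 4.1 has no explicit rate.

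## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

Let the covariance be $O\Sigma O^\top$, with $O$ Haar distributed. The law of $Y$ given $(W,O)$ depends only on $XX^\top$. The posterior density of $O$ is therefore proportional to $\exp\{-\frac12\mathrm{tr}(O\Sigma^{-1}O^\top S)\}$, where $S=W^\top W$. Hence the posterior mean $\bar\Sigma(S)$ of the covariance satisfies
$$\bar\Sigma(JSJ^\top)=J\bar\Sigma(S)J^\top\quad\text{for all orthogonal }J.$$
Taking $J=I-2\phi_j\phi_j^\top$ shows that $\phi_j$ is an eigenvector of $\bar\Sigma(S)$. Its eigenvalue depends only on $\ell_1,\dots,\ell_q$. The joint law of the $\ell_j$ and $c_j$ does not depend on $O$, so this eigenvalue is $\bar c_j$.

By (1), the Bayes interpolator is $\hat\beta+\delta$, where $\delta$ minimizes $\delta^\top\bar\Sigma\delta$ subject to $X\delta=e$. A component of $\delta$ orthogonal to all $\phi_j$ adds to the objective and does not affect the constraint. Thus $\delta=A_{\bar c}e$.

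This rule is rotation-equivariant, so its error is constant in $O$. A Bayes rule with constant error is minimax, which gives $r_m^I-r_0=\mathbb E\Phi_e(\bar c)$. Under the Haar prior $\bar c=\mathbb E[c\mid W,Y]$, and $\Phi_e$ is concave. Hence $\mathbb E\Phi_e(\bar c)\ge\mathbb E\Phi_e(c)$. Both expectations take the same value for every fixed $O$.

The matrix $A_{\bar c}$ does not depend on $(\sigma,\tau)$, and
$$\mathbb E[ee^\top\mid W]=\sigma^4(\tau^2XX^\top+\sigma^2I)^{-1}\preceq\sigma^2I,$$
with equality when $\tau=0$. This gives the upper bound in (2). For the lower bound, condition on $\beta$. Then $\beta_T-\beta$ interpolates pure noise, so its Haar-averaged error is at least $\sigma^2v_m$. The bound by $r_0$ follows from (1). ∎

### A.2 Proof of Proposition 2.2

Write $W=\sum_j\sqrt{N\ell_j}\,u_j\phi_j^\top$. The law of $W$ is invariant under left rotations. Hence $(u_1,\dots,u_q)$ is distributed as the first $q$ columns of a Haar matrix and is independent of $W^\top W$. The substitution $f_j=\sqrt{N\ell_j}\,\phi_j^\top\delta$ gives
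$$\Phi_e(w)=\min\Big\{\frac1N\sum_{j\le q}\frac{w_j}{\ell_j}f_j^2:\ U_nf=e,\ f_j=0\text{ for }j>q\Big\}.$$

Let $e$ be standard normal and independent of $W$. For $w=c$, the conditional mean of this minimum given $W^\top W$ is $\Psi(d)$. This proves the lower bound in (3). For the upper bound, take $w=\bar c$ and use the $f$ that is optimal for $d^0$. This $f$ is independent of $W^\top W$, and $\mathbb E[\bar c_j/\ell_j]=1/d_j^0$.

For (4), let $\Gamma$ be an $n\times N$ standard Gaussian matrix with columns $\gamma_j$. We may write $\Gamma=(\Gamma\Gamma^\top)^{1/2}U_n$ with independent factors, and $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(m-1)$. Therefore $\Psi(d)=\frac{m-1}N\omega$, with $\omega=\mathbb E\,\mathrm{tr}[(\Gamma\,\mathrm{diag}(d)\,\Gamma^\top)^{-1}]$.

For $\varepsilon>0$ put
$$M=\sum_jd_j\gamma_j\gamma_j^\top+\varepsilon I,\qquad\kappa=\mathrm{tr}M^{-1},\qquad b_{jl}=d_j\gamma_j^\top M^{-l}\gamma_j,\qquad\pi_j=\frac{d_j\kappa}{1+d_j\kappa},$$
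and let $F(\kappa)=\sum_j\pi_j$. Then
$$\sum_jb_{j1}=n-\varepsilon\kappa,\qquad\sum_jb_{j2}\le\kappa,\qquad b_{j3}\le\kappa b_{j2}.$$
Gaussian integration by parts in $\gamma_j$ gives, for smooth $\varphi$,
$$\mathbb E\big[\varphi(\kappa)(1+d_j\kappa)\,\gamma_j^\top M^{-1}\gamma_j\big]=\mathbb E\big[\kappa\varphi(\kappa)-\varphi(\kappa)b_{j2}-2\varphi'(\kappa)b_{j3}\big].$$

The choice $\varphi=\pi_j/\kappa$ has $\varphi'=-\pi_j^2/\kappa^2$, and it yields $\mathbb Eb_{j1}\le\mathbb E[\pi_j+b_{j2}/\kappa]$. The choice $\varphi=\pi_j$ has $\varphi'=\pi_j(1-\pi_j)/\kappa$, and it yields $\mathbb E[\kappa b_{j1}]\ge\mathbb E[\kappa\pi_j-2b_{j2}]$. Summing over $j$,
$$n-\varepsilon\,\mathbb E\kappa\le\mathbb EF(\kappa)+1,\qquad\mathbb E[\kappa F(\kappa)]\le(n+2)\,\mathbb E\kappa.$$
Since $F$ is concave and $\kappa F(\kappa)$ is convex,
$$n-1-\varepsilon\mathbb E\kappa\le F(\mathbb E\kappa)\le n+2.$$
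As $\varepsilon\downarrow0$, $\mathbb E\kappa$ increases to $\omega$, which is finite because $F(\infty)>n+2$. ∎

### A.3 Proof of Theorem 3.1

In this proof $W$, $q$ and $c$ refer to the $N-k$ retained rows. Let $e$ be any function of $(XX^\top,Y)$. We claim that
$$\mathbb E\|A_{\hat c}e\|_\Sigma^2\le\gamma_k\,\mathbb E\,\Phi_e(c). \tag{7}$$

*Removing the cross terms.* Let $J$ change the signs of a fixed subset of the $\phi_j$ and fix their orthogonal complement. Replacing $W$ by $WJ$ changes the signs of the corresponding $u_j$, and leaves $W^\top W$ and $XX^\top$ unchanged. It therefore preserves the law of the data.

This replacement sends $\delta=A_{\hat c}e$ to $J\delta$. It does the same to any $\delta$ of the form $X^\top\alpha(XX^\top,Y)$. Averaging over all sign patterns gives, in both cases,
$$\mathbb E\|\delta\|_\Sigma^2=\mathbb E\sum_jc_j(\phi_j^\top\delta)^2. \tag{8}$$

*The effect of estimating the weights.* Condition on $(W,Y)$ and let $V=(\phi_1,\dots,\phi_q)$. The vectors $V^\top z_l$ are i.i.d. $MN(0,C)$, with $C=V^\top\Sigma V$. Let $\hat C$ be their empirical second-moment matrix, so that $C_{jj}=c_j$ and $\hat C_{jj}=\hat c_j$.

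Put $w_j=\hat c_j+\varepsilon$, $\Lambda=\mathrm{diag}(w)$ and $h=V^\top A_we$. Let the columns of $B$ form a basis of $\ker(XV)$. Differentiating the optimality condition $B^\top\Lambda h=0$ gives
$$\frac{\partial h_j}{\partial w_i}=-h_iP_{ij},\qquad P=B(B^\top\Lambda B)^{-1}B^\top,\qquad0\preceq P\preceq\Lambda^{-1},$$
with $P=0$ if the kernel is trivial. For $\varepsilon>0$, $h$ and its derivatives grow at most polynomially in the $z_l$. Gaussian integration by parts then gives
$$\mathbb E\sum_j\hat c_jh_j^2=\mathbb E\sum_jc_jh_j^2-\frac4k\,\mathbb E\sum_{i,j}C_{ij}\hat C_{ij}h_ih_jP_{ij}.$$

By the Schur product theorem, the matrix $(C_{ij}\hat C_{ij}h_ih_j)$ is positive semidefinite. Since $P\preceq\Lambda^{-1}$, the last sum is at most $\sum_jc_jh_j^2$. Consequently
$$\Big(1-\frac4k\Big)\,\mathbb E\sum_jc_jh_j^2\ \le\ \mathbb E\,\Phi_e(\hat c+\varepsilon)\ \le\ \Phi_e(c+\varepsilon),$$
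where the last step uses concavity. Let $\varepsilon\downarrow0$ and use Fatou's lemma. Averaging over $(W,Y)$ and applying (8) proves (7).

*Conclusion.* Taking $e=Y-X\hat\beta$ in (7) and using Proposition 2.1 gives the first assertion.

For a general pilot put $\delta=\beta_P-\hat\beta$, so that
$$\check\beta^I-\hat\beta=A_{\hat c}(Y-X\hat\beta)+\delta-A_{\hat c}X\delta.$$
The vector $\delta$ is feasible in the definition of $\Phi_{X\delta}$. So (7) and (8) give $\mathbb E\|A_{\hat c}X\delta\|_\Sigma^2\le\gamma_k\mathbb E\|\delta\|_\Sigma^2$. The triangle inequality in $L^2$ and (1) complete the proof. ∎

### A.4 Proof of Theorem 4.1

We may take $\Sigma$ diagonal. Write $W=\sqrt N\,\Xi\Sigma^{1/2}$, where the columns $\xi_i$ of $\Xi$ are i.i.d. $MN(0,I_N/N)$. Let
$$G=\sum_i\lambda_i\xi_i\xi_i^\top,\qquad G^{(2)}=\sum_i\lambda_i^2\xi_i\xi_i^\top.$$
The eigenpairs of $G$ are $(\ell_j,u_j)$ for $j\le N$. Put $g_j=u_j^\top G^{(2)}u_j$. For a given $j\le q$, the vector $y=\Sigma\Xi^\top u_j/\ell_j$ satisfies
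$$\Xi y=u_j,\qquad\|y\|^2=\frac{g_j}{\ell_j^2}=\frac1{d_j},\qquad\sum_i\lambda_i(\xi_i^\top u_j)^2=\ell_j. \tag{9}$$
Subscripts, as in $\Xi_{\le j}$ or $G_{>j}$, restrict the range of $i$.

We say that a variable has *bounded moments* if each of its moments is bounded for large $N$, uniformly in the other parameters. We use two standard facts about Gaussian matrices [4, 20].

- **(F1)** If $j\le(1-\varepsilon)N$ or $j=2N$, then $\|\Xi_{\le j}\|$ and $1/\sigma_{\min}(\Xi_{\le j})$ have bounded moments, for fixed $\varepsilon>0$.
- **(F2)** If $B\succeq0$ and $\Gamma$ is standard Gaussian with $l$ columns, then
$$\|\Gamma^\top B\Gamma-\mathrm{tr}(B)I_l\|\le\Theta\,\big(\sqrt{l\,\|B\|\,\mathrm{tr}B}+l\,\|B\|\big),$$
where $\Theta$ has bounded moments. This is Bernstein's inequality on a net of the sphere.

We will show that every sequence $(N,\Sigma)$ with $N\to\infty$ has a subsequence and a deterministic function $d^*:(0,1)\to[0,\infty]$ such that
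$$\int_0^1\mathbb E\,\big|f(d_{\lceil tN\rceil})-f(d^*(t))\big|\,dt\to0\quad\text{for all }f\in C[0,\infty]. \tag{10}$$
We then identify the law of $d^*$.

**Step 1: the scale of $\ell_j$.** Let $a_j=N^{-1}\sum_{i>j}\lambda_i$ and $\kappa_j=\lambda_j+a_j$. We claim that, for $j\le\min\{p,(1-\varepsilon)N\}$,
$$\|G_{>j}\|/\kappa_j,\quad\ell_j/\kappa_j,\quad\kappa_j/\ell_j\quad\text{and}\quad1/d_j\quad\text{have bounded moments.} \tag{11}$$

By (F2), $\|G_{>j}-a_jI\|\le\Theta(\sqrt{a_j\lambda_j}+\lambda_j)$. This handles the first quantity. It also handles the second, because $\ell_j\le\lambda_j\|\xi_j\|^2+\|G_{>j}\|$. The third follows from the two bounds
$$\ell_j\ge\lambda_j\sigma_{\min}^2(\Xi_{\le j}),\qquad\ell_j\ge\lambda_{\min}(G_{>j})\ge a_j/2-(\Theta^2/2+\Theta)\lambda_j.$$
For the fourth, (9) gives $\|y_{>j}\|^2\le\lambda_j/\ell_j$ and $\Xi_{\le j}y_{\le j}=u_j-G_{>j}u_j/\ell_j$, and we apply (F1).

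**Step 2: a single scale.** Put $w_i=\lambda_i/(1+\lambda_i)$. In this step we assume that
$$\nu_N=\frac1N\sum_iw_i\delta_{\lambda_i}\to\nu\quad\text{weakly on }[0,\infty],\quad\text{with }\nu\text{ finite and }\nu\{\infty\}<1.$$
Let $a=\nu\{0\}$. Let $\Pi(d\lambda)=(1+1/\lambda)\,\nu(d\lambda)$ on $(0,\infty]$, with total mass $|\Pi|\le\infty$.

For $s\in\mathbb C^+$ write $\psi_s(\lambda)=\lambda/(1+\lambda s)$, with $\psi_s(\infty)=1/s$. Then
$$|\psi_s(\lambda)|\le\frac{\min(1,\lambda|s|)}{\operatorname{Im}s},\qquad\psi_{\tilde s}-\psi_s=(s-\tilde s)\psi_{\tilde s}\psi_s. \tag{12}$$

*Leave-out estimates.* Fix $\zeta\in\mathbb C^+$, and put $\eta=\operatorname{Im}\zeta$ and $R=(G-\zeta)^{-1}$. Let $R_i$ and $R_{il}$ be the resolvents with the indicated terms removed from $G$. Set $s_i=\xi_i^\top R_i\xi_i$ and $s_{il}=\xi_l^\top R_{il}\xi_l$.

Pass to a subsequence along which $N^{-1}\mathbb E\,\mathrm{tr}R\to s(\zeta)$ locally uniformly in $\zeta$. Changing one of the $N$ independent rows of $W$ changes $G$ by a matrix of rank at most two, and so changes $\mathrm{tr}R$ by $O(1/\eta)$. The bounded differences inequality gives $N^{-1}\mathrm{tr}R\to s$ in every $L^r$. The same rank bound and the concentration of Gaussian quadratic forms give $s_i,s_{il}\to s$ in every $L^r$, uniformly in $i$ and $l$.

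Since $\nu\{\infty\}<1$, there are $L,c>0$ such that at most $(1-2c)N$ of the $\lambda_i$ exceed $L$. The other terms of $G$ have total trace $N\Lambda$, where $\Lambda$ has bounded moments. Thus $G$ has at least $cN$ eigenvalues that are at most $\Lambda/c$. The same holds after removing terms, with the corresponding $\Lambda$. Therefore
$$\operatorname{Im}s_i\ \ge\ \frac{\eta}{(\Lambda/c+|\zeta|)^2}\cdot\frac{\chi^2_{\lfloor cN\rfloor}}N,$$
and likewise for $s_{il}$. So $1/\operatorname{Im}s_i$ and $1/\operatorname{Im}s_{il}$ have bounded moments, and $\operatorname{Im}s>0$. By (12), uniformly in the indices,
$$\|\psi_{s_i}(\lambda_i)-\psi_s(\lambda_i)\|_{L^r}=o(w_i),\qquad\|\psi_{s_{il}}(\lambda_l)-\psi_s(\lambda_l)\|_{L^r}=o(w_l). \tag{13}$$
Since $\sum_iw_i=O(N)$, these errors can be summed however large $p$ is.

*The limiting spectrum.* The Sherman–Morrison formula gives $N+\zeta\,\mathrm{tr}R=\sum_is_i\psi_{s_i}(\lambda_i)$. Passing to the limit, and then taking imaginary parts, we obtain
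$$-\frac1s=\zeta-a-\int\psi_s\,d\Pi,\qquad\mathcal J:=\int|\psi_s|^2\,d\Pi=\frac1{|s|^2}-\frac\eta{\operatorname{Im}s}. \tag{14}$$
Two distinct solutions $s,\tilde s\in\mathbb C^+$ would satisfy $1/(s\tilde s)=\int\psi_s\psi_{\tilde s}\,d\Pi$. The Cauchy–Schwarz inequality and the second identity rule this out. So $s$ is determined by $\nu$. The empirical law of the $\ell_j$ converges vaguely in probability to the measure $\rho$ on $[0,\infty)$ whose Stieltjes transform is $s$.

*Two moments of $g_j$.* Let $k_\zeta(\ell)=\operatorname{Im}\,(\ell-\zeta)^{-1}$. By (13),
$$\frac1N\mathbb E\sum_jg_jk_\zeta(\ell_j)=\frac1N\mathbb E\sum_i|\psi_{s_i}(\lambda_i)|^2\operatorname{Im}s_i\ \to\ \mathcal J\operatorname{Im}s. \tag{15}$$
Since $\operatorname{Im}R\succeq0$, discarding the off-diagonal entries of $G^{(2)}$ in the basis $(u_j)$ gives
$$\sum_jg_j^2k_\zeta(\ell_j)^2\le\mathrm{tr}\big[(\operatorname{Im}R\;G^{(2)})^2\big]=\sum_{i,l}\big(\operatorname{Im}\,\lambda_i\lambda_l\,\xi_i^\top R\xi_l\big)^2.$$
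For $i\ne l$, two applications of the Sherman–Morrison formula give
$$\lambda_i\lambda_l\,\xi_i^\top R\xi_l=\psi_{s_i}(\lambda_i)\,\psi_{s_{il}}(\lambda_l)\,\Delta_{il},\qquad\Delta_{il}=\xi_i^\top R_{il}\xi_l.$$
Uniformly in $i$ and $l$,
$$N\mathbb E|\Delta_{il}|^2\to\operatorname{Im}s/\eta,\qquad N\mathbb E\Delta_{il}^2\to s'(\zeta),\qquad N^2\mathbb E|\Delta_{il}|^4=O(1).$$
Using (13) and the identity $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}z^2$, we conclude that
$$\limsup\frac1N\mathbb E\sum_jg_j^2k_\zeta(\ell_j)^2\le\frac{\mathcal J^2\operatorname{Im}s}{2\eta}+\frac{\mathcal J^2|s'|}2+(\operatorname{Im}s)^2\!\int|\psi_s|^4\,d\Pi. \tag{16}$$

*Identification of $g_j$.* Let $\mu$ be a subsequential limit on $[0,\infty]^2$ of the expected empirical law of $(\ell_j,g_j)$. On $[0,\infty)$ define $\mu_r(d\ell)=\mathbb E_\mu[g^r\mid\ell]\,\rho(d\ell)$ for $r=1,2$.

By Fatou's lemma, $\int k_\zeta^2\,d\mu_2$ is at most the right side of (16). The bound (16) also makes $g_j$ uniformly integrable on bounded ranges of $\ell_j$. Hence (15) gives
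$$\int k_\zeta\,d\mu_1+b_\infty\eta=\mathcal J\operatorname{Im}s, \tag{17}$$
where the constant $b_\infty\ge0$ is the mass of $N^{-1}\mathbb E\sum_jg_j(1+\ell_j^2)^{-1}\delta_{\ell_j}$ that escapes to infinity.

We now use the classical boundary theory of Stieltjes transforms [18, Chapter 11]. At Lebesgue-almost every $\ell$, $s$ has a finite nontangential limit $s(\ell)$ with $\operatorname{Im}s(\ell)=\pi\rho'(\ell)$. The singular part of $\rho$ is carried by the points where $\operatorname{Im}s(\ell+\mathrm i\eta)\to\infty$.

Take a point of the first kind with $\rho'(\ell)>0$, and let $\zeta=\ell+\mathrm i\eta$ with $\eta\downarrow0$. Then $\mathcal J\to|s(\ell)|^{-2}$, and $\eta s'\to0$ by Cauchy's estimate. The last term of (16) stays bounded. Both $k_\zeta/\pi$ and $2\eta k_\zeta^2/\pi$ are approximate identities. So at almost every such point,
$$\mu_1'(\ell)=\rho'(\ell)\,|s(\ell)|^{-2},\qquad\mu_2'(\ell)\le\rho'(\ell)\,|s(\ell)|^{-4}.$$
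The conditional variance of $g$ is therefore zero, and $g=|s(\ell)|^{-2}$.

At a point of the second kind, $s\psi_s\to1$ pointwise, while $\int|s\psi_s|^2d\Pi\le1$ by (14). Hence $|\Pi|\le1$ and $\int s\psi_s\,d\Pi\to|\Pi|$. The first identity in (14) can be written as
$$(a-\zeta)s=1-\int s\psi_s\,d\Pi.$$
It follows that $\ell=a$ and $\rho\{a\}=1-|\Pi|$. Conversely, if $|\Pi|<1$, the same identity gives $|(a-\zeta)s|\ge1-|\Pi|^{1/2}$, so there is an atom at $a$. Thus
$$\text{the singular part of }\rho\text{ is }(1-|\Pi|)_+\,\delta_a. \tag{18}$$
At this atom, (17) gives $\mu_1\{a\}\le\lim\eta/|s|=0$, so $g=0$.

Define $D$ from the present $s$ as in Section 4.1. We have shown that $\ell^2/g=D(\ell)$ holds $\mu$-almost everywhere on $\{0<\ell<\infty\}$. The value $D=\infty$ occurs only at the atom.

**Step 3: separating the scales.** Take any sequence $(N,\Sigma)$ and put $\kappa(t)=\kappa_{\lceil tN\rceil}$, which is nonincreasing in $t$. Pass to a subsequence on which $q/N\to t_0$ and on which $\kappa(t)/\kappa(t')$ converges in $[1,\infty]$ for all rational $0<t<t'<t_0$. Let $\mathcal O$ be the union of the intervals $(t,t')$ whose limit is finite.

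For each connected component $I$ of $\mathcal O$, fix $t_I\in I$ and rescale $\Sigma$ so that $\kappa(t_I)=1$. Rescaling changes neither the $d_j$ nor $Q_{N,\Sigma}$. In this normalization $\kappa(t)\asymp1$ for $t\in I$. Moreover, $\kappa(t)\to\infty$ to the left of $\bar I$ and $\kappa(t)\to0$ to its right.

The measures $\nu_N$ have mass at most $2+o(1)$, and every limit has mass at most $t_I<1$ at infinity. After a diagonal extraction, Step 2 therefore applies to every component, with a limit $\nu_I$.

By (11), for almost every $t$, the variable $\log\ell_{\lceil tN\rceil}$ is tight if $t\in I$ and diverges otherwise. Convergence of the empirical law implies convergence of its quantiles. Hence, for almost every $t\in I$, $\ell_{\lceil tN\rceil}$ converges in probability to a number $\ell^*(t)$. The function $\ell^*$ carries Lebesgue measure on $I$ to the restriction of $\rho$ to $(0,\infty)$.

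Define $d^*=D\circ\ell^*$ on $I$. For $h\in C_c(0,\infty)$, Step 2 and the triangle inequality give
$$\limsup\int_I\mathbb E\,\big|f(d_{\lceil tN\rceil})-f(d^*(t))\big|\,dt\ \le\ 2\int_{(0,\infty)}|f\circ D-h|\,d\rho.$$
The right side can be made arbitrarily small, so (10) holds on $I$.

**Step 4: the remaining indices.** Call $t\in(0,t_0)$ *sparse* if it lies in the closure of no component. All but countably many points of $(0,t_0)\setminus\mathcal O$ are sparse. For a sparse $t$ and every small $\varepsilon>0$,
$$\kappa(t-\varepsilon)\gg\kappa(t)\gg\kappa(t+\varepsilon).$$
Indeed, otherwise one of the intervals $(t-\varepsilon,t)$ and $(t,t+\varepsilon)$ would lie in $\mathcal O$.

Let $j=\lceil tN\rceil$. Split the indices $i$ at $(t-\varepsilon)N$ and $(t+\varepsilon)N$ into blocks $1,2,3$. Since $\kappa(t-\varepsilon)\le2\lambda_{\lceil(t-\varepsilon)N\rceil}+\kappa(t)$, the bounds (11) show that the smallest $\lambda_i$ in block 1, divided by $\ell_j$, tends to infinity in probability. They also show that $\|G_3\|$ and the largest $\lambda_i$ in block 3 are $o_P(\ell_j)$.

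By (9), the vectors $\Xi_1^\top u_j$, $y_3$ and $\Xi_3y_3=G_3u_j/\ell_j$ are all $o_P(1)$ in norm. In particular,
$$u_j=\Xi_1y_1+\Xi_2y_2+o_P(1).$$
Let $P$ project onto the orthogonal complement of the columns of $\Xi_1$. Applying $P$ and $\Xi_1^+$, and using (F1), gives
$$\|P\Xi_2y_2\|=1+o_P(1),\qquad y_1=-\Xi_1^+\Xi_2y_2+o_P(1).$$

The inverse Wishart trace $N^{-1}\mathrm{tr}[(\Xi_1^\top\Xi_1)^{-1}]$ tends to $(t-\varepsilon)/(1-t+\varepsilon)$. Applying (F2) conditionally on $\Xi_1$, we get, in operator norm,
$$\Xi_2^\top P\,\Xi_2=(1-t)I+O_P(\sqrt\varepsilon),\qquad(\Xi_1^+\Xi_2)^\top\Xi_1^+\Xi_2=\frac t{1-t}I+O_P(\sqrt\varepsilon).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ shows that
$$\|y\|^2\to\frac1{1-t}\Big(1+\frac t{1-t}\Big)=\frac1{(1-t)^2}\quad\text{in probability.}$$

We set $d^*(t)=(1-t)^2$ at sparse points and $d^*(t)=0$ for $t>t_0$. Dominated convergence now gives (10).

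**Step 5: identification of the law of $d^*$.** The function $d^*$ is determined by $t_0$, $\mathcal O$ and the measures $\nu_I$. Consider two modifications of the sequence:

- (a) Replace $N$ by any $N'\sim N$.
- (b) Replace $(N,\Sigma)$ by $(L_NN,\ \Sigma\otimes I_{L_N})$, for any positive integers $L_N$.

In either case, for each $\varepsilon>0$, the new $\kappa(t)$ eventually lies between $\kappa(t+\varepsilon)/2$ and $2\kappa(t-\varepsilon)$. With the old normalizations, the limits $\nu_I$ are unchanged. So Steps 3 and 4 apply to the modified sequence, and (10) holds for it with the same $d^*$.

Now fix $(N,\Sigma)$ and let $L\to\infty$ in $(LN,\Sigma\otimes I_L)$. This sequence has the single component $(0,q/N)$, and (14) is equation (5). By (18), $\rho\{0\}=1-q/N$ and $\rho$ has no other singular part. So the expected average of $f(d_j)$ tends to $\int f\,dQ_{N,\Sigma}$.

Choose $L_N$ so large that this average is within $1/N$ of its limit. By (b),
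$$\int f\,dQ_{N,\Sigma}\to\int_0^1f(d^*(t))\,dt. \tag{19}$$
Every sequence $(N,\Sigma)$ has a subsequence satisfying (10) and (19), which proves the theorem. ∎

### A.5 Proof of Theorem 4.2

It suffices to argue along subsequences on which (10) and (19) hold and $n/N\to\alpha$. By (11), the variables $1/d_{\lceil tN\rceil}$ are uniformly integrable for $t\le t_0-\varepsilon$. Hence $d^*>0$ almost everywhere on $(0,t_0)$, and $d^0_{\lceil tN\rceil}\to d^*(t)$ in measure.

Three distributions therefore converge to the law of $d^*$: the empirical law of $d$ (in probability), the empirical law of $d^0$, and $Q_{N,\Sigma}$.

*Part (i).* Here $0<\alpha<t_0$. Let
$$H(\omega)=\int_0^1\frac{\omega d^*(t)}{1+\omega d^*(t)}\,dt,\qquad\omega^*=\inf\{\omega>0:H(\omega)\ge\alpha\}.$$
The function $H$ either increases strictly to $t_0$ or is identically $t_0$. In both cases $\omega^*$ is finite, $H<\alpha$ below $\omega^*$, and $H>\alpha$ above it.

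By (4) and (6), each of $\Psi(d)$, $\Psi(d^0)$ and $\mathcal V$ tends to $(1-\alpha)\omega^*$, the first in probability. Now (3) and Fatou's lemma give
$$v_m\to(1-\alpha)\omega^*. \tag{20}$$

*Part (ii).* If $p\le2N$, then (9) gives $d_j\le\|\Xi\|^2$. Otherwise we use $\|y\|\ge\lambda_{2N}\sigma_{\min}(\Xi_{\le2N})/\ell_j$ together with $u_j=\Xi_{\le2N}y_{\le2N}+G_{>2N}u_j/\ell_j$. This gives
$$\max_j\sqrt{d_j}\le\|\Xi_{\le2N}\|+\frac{\|G_{>2N}\|}{\lambda_{2N}\,\sigma_{\min}(\Xi_{\le2N})}.$$
By (F1), (F2) and the tail assumption, the right side has bounded moments. The same bound applies to $(LN,\Sigma\otimes I_L)$. Thus $d^*$ and the supports of the $Q_{N,\Sigma}$ are bounded by a constant $C$.

Put $\bar d=\int_0^1d^*(t)\,dt$, which is positive because $t_0>0$. Then $N^{-1}\sum_jd_j\to\bar d$ in probability and $\int D\,d\rho\to\bar d$. By (6), $\mathcal V\sim n/(N\bar d)$.

For the vector $d$, (4) gives $\omega\ge(n-1)/\sum_jd_j$. So (3) and Fatou's lemma give $\liminf v_mN\bar d/n\ge1$.

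For the vector $d^0$, take $\omega=(1+\varepsilon)n/(N\bar d)$. The sum in (4) is then at least
$$\frac{\omega\sum_j\min(d_j^0,C)}{1+\omega C}\sim(1+\varepsilon)n,$$
which eventually exceeds $n+2$. This gives the matching upper bound.

The assertion about $v_{m-k}$ follows from Step 5(a). In part (ii), the upper bound uses only the boundedness of $d^*$, and the lower bound follows from $v_{m-k}\ge v_m$. ∎

*The entries of the table.* For $\lambda_i=i^{-2}$, rescaled by $N^2$, there is one component. Equation (14) reads $1+\zeta s=\frac\pi2\sqrt s$. The non-real roots of this quadratic in $\sqrt s$ satisfy $|s(\ell)|=1/\ell$, so $d^*\equiv1$ and the price is $n/N$.

For $\lambda_i=\exp(-i^\vartheta)$, every $t$ is sparse, so $d^*(t)=(1-t)^2$. The resulting equation is solved at the end of Appendix A.6.

In the spiked case let $b/N\to b_0$ and $m/N\to m_0$. On $(b_0,1)$ we have $d^*=\infty$ by (18), so the price tends to zero if $b_0\le m_0$. On $(0,b_0)$, equation (14) reads $1+\zeta s=b_0s/(1+s)$, which gives $D(\ell)=\ell$. For $b_0>m_0$, the equation $H(\omega)=\alpha$ becomes $s(-1/\omega)/\omega=1-b_0+m_0$. Hence $s(-1/\omega)=(b_0-m_0)/m_0$, and the price is $m_0\omega=(b_0-m_0)/(1-b_0+m_0)$.

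### A.6 Proof of Theorem 4.3

For $j\le q$ define
$$d_j^-=\frac{(N-j)(N-j-1)}{N(N-1)},\qquad d_j^+=\frac{(N-j+1)(N-j+2)}{N(N+1)},$$
and set $d_j^\pm=0$ for $j>q$.

Regress $\xi_j$ on $\xi_1,\dots,\xi_{j-1}$. Let $\mathbf b_j$ be the coefficient vector and $\xi_j^\perp$ the residual. They are independent, with $N\|\xi_j^\perp\|^2\sim\chi^2_{N-j+1}$. The variable $\|\mathbf b_j\|^2$ is distributed as the ratio of independent $\chi^2_{j-1}$ and $\chi^2_{N-j+2}$ variables. Hence $\tilde d_j=\|\xi_j^\perp\|^2/(1+\|\mathbf b_j\|^2)$ satisfies
$$\mathbb E\,\tilde d_j=d_j^+,\qquad\mathbb E[1/\tilde d_j]=1/d_j^-. \tag{21}$$

*Upper bound.* Keep the first $q'=\min(p,N-2)$ columns of $W$, and write their QR decomposition as $\mathsf Q\mathsf R$. Let $\mathsf Q_n$ be the first $n$ rows of $\mathsf Q$. Choose $f$ to minimize $\sum_jf_j^2/d_j^-$ subject to $\mathsf Q_nf=Y-X\hat\beta$. Let $\delta$ be $\mathsf R^{-1}f$, padded with zeros. Then $\hat\beta+\delta$ is an interpolator.

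Write the leading $q'\times q'$ block of $\Sigma$ as $\mathsf T^\top\mathsf T$, with $\mathsf T$ its upper Cholesky factor. Then $\tilde{\mathsf R}=\mathsf R\mathsf T^{-1}$ is the triangular factor of a standard Gaussian matrix. It is independent of the Haar frame $\mathsf Q$, and $\|\delta\|_\Sigma=\|\tilde{\mathsf R}^{-1}f\|$.

By sign symmetry, $\mathbb E[\tilde{\mathsf R}^{-\top}\tilde{\mathsf R}^{-1}]$ is diagonal. By (21), its entries are $1/(Nd_j^-)$. The vector $f$ is linear in $Y-X\hat\beta$, with coefficients depending only on $\mathsf Q$. The conditional second moment of $Y-X\hat\beta$ given $W$ is at most $\sigma^2I$. Therefore, for every $\Sigma$,
$$r(\hat\beta+\delta)\le r_0+\sigma^2\Psi(d^-).$$

*Lower bound.* Take $\lambda_i=\varepsilon^i$ and let $\varepsilon\downarrow0$ with $\Xi$ fixed. The Courant–Fischer theorem gives $\ell_j\asymp\lambda_j$ for $j\le q$. By (9), $\xi_i^\top u_j\to0$ for $i<j$, and $y_i\to0$ for $i>j$. Since $\Xi y=u_j$, it follows that, up to sign,
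$$(y_1,\dots,y_j)\to(-\mathbf b_j,1)/\|\xi_j^\perp\|.$$
Thus $d_j\to\tilde d_j$. The function $\Psi$ is convex and lower semicontinuous. So (3), Fatou's lemma, Jensen's inequality and (21) give $\sup_\Sigma v_m\ge\Psi(d^+)$.

*Comparison of the bounds.* Let
$$\pi(t)=\frac{\omega(1-t)^2}{1+\omega(1-t)^2},\qquad H(\omega)=N\int_0^{q/N}\pi(t)\,dt.$$
We have $d_j^-\ge(1-\frac{j+1}N)_+^2$ and $d_j^+\le(1-\frac{j-2}N)^2$. Comparing the sums in (4) with integrals, we find $\Psi(d^\pm)=\frac{m-1}N\omega^\pm$, where
$$H(\omega^-)\le n+4,\qquad H(\omega^+)\ge n-3.$$

We claim that
$$\omega H'(\omega)=N\int_0^{q/N}\pi(1-\pi)\,dt\ \ge\ \tfrac16\min(H,\ q-H).$$
For $\omega\le1$ this holds because $\pi\le1/2$. For $\omega>1$, the ratio $\omega H'/(q-H)$ is the average of $x^2/(1+x^2)$ over $[\sqrt\omega(1-q/N),\sqrt\omega]$, with weight $1/(1+x^2)$. This average increases in both endpoints, and on $[0,1]$ it exceeds $1/6$.

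Since $\min(n,q-n)=K$, the derivative of $H$ with respect to $\log\omega$ is at least $(K-4)/6$ wherever $|H-n|\le4$. Hence
$$\Psi(d^-)\le\mathcal V^*(1+C/K),\qquad\Psi(d^+)\ge\mathcal V^*(1-C/K).$$

Finally, suppose $q=N$ and put $\omega=\tan^2\theta$. The equation for $\omega$ becomes $m/N=\int_0^1(1+\omega t^2)^{-1}dt=\theta\cot\theta$. Therefore $\mathcal V^*=\theta\tan\theta$. ∎

### A.7 Proof of Theorem 4.4

For the first assertion, it suffices to prove the equivalence along the subsequences used in Appendix A.5. By (20), $v_m\to0$ exactly when $\{t:d^*(t)=\infty\}$ has Lebesgue measure at least $\alpha$.

Let
$$\mathcal T=\{t\in(0,t_0):\ \lambda_{\lceil tN\rceil}/\kappa(t)\to0\}.$$
Because $\kappa_j/\lambda_j=1+(\mathrm{er}_{j-1}-1)/N$, this is the set of $t\in(0,1)$ for which $\mathrm{er}_{\lceil tN\rceil-1}/N\to\infty$. The sequence $j+\mathrm{er}_j$ is nondecreasing. So $\mathcal T$ is empty or is an interval with right endpoint $1$. Since $m/N\to1-\alpha$, the condition in the theorem says that $\mathcal T$ has measure at least $\alpha$.

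It remains to show that $\mathcal T$ and $\{d^*=\infty\}$ have equal measure. A sparse point belongs to neither set, because $\kappa(t)\le2\lambda_{\lceil tN\rceil}+\kappa(t+\varepsilon)$.

Consider a component $I$ in its own normalization. The eigenvalue $\lambda_{\lceil tN\rceil}$ is bounded away from zero for $t<|\Pi|$ and tends to zero for $t>|\Pi|$. So $\mathcal T\cap I$ equals $I\cap(|\Pi|,1)$, up to one point. There are two cases.

- Suppose $a=0$. A point $t\in\mathcal T\cap I$ would give $N^{-1}\sum_{i>tN}\lambda_i\asymp1$ with all these $\lambda_i$ tending to zero, which forces $a>0$. So $\mathcal T\cap I$ is empty. By (18), $d^*$ is finite almost everywhere on $I$.
- Suppose $a>0$. Then $\liminf\kappa(t)\ge a$ for all $t<1$, so the right endpoint of $I$ is $1$. Its left endpoint is at most $|\Pi|$, because $\lambda_{\lceil tN\rceil}\to\infty$ to the left of $\bar I$. So $\mathcal T\cap I$ has measure $(1-|\Pi|)_+$. By (18), so does $\{d^*=\infty\}\cap I$.

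This proves the first assertion.

Now let $m/n\to\infty$. If $p/n\to\infty$, then $\mathcal V^*=O(n/q)\to0$, and Theorem 4.3 gives $v_m\to0$. Conversely, every solution of $X\delta=\epsilon$ satisfies $\|\delta\|_\Sigma^2\ge\epsilon^\top(X\Sigma^{-1}X^\top)^{-1}\epsilon$. Hence $v_m\ge n/p$ by Jensen's inequality, and $v_m\to0$ forces $p/n\to\infty$. ∎
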